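# On Bayes estimates of location from rounded data that oscillate with prior probability one

Claude

*Autonomous unpublished manuscript*

*When n observations are rounded to a grid of mesh 1/n, the Bayes estimate of location under a suitable Dirichlet prior oscillates with prior probability one, although a median converges. The sequences of shrinking grids that preserve Doob's almost sure consistency theorem are characterized. So are those that guarantee convergence of discretized posteriors for a fixed sample, when the location has a positive, uniformly continuous prior density and is independent of the error law.*

## 1. Introduction

Suppose a location $\theta$ is to be estimated from observations

$$X_i=\theta+\varepsilon_i. \tag{1.1}$$

A prior is placed on $(\theta,F)$; given this pair, the errors $\varepsilon_i$ are independent with law $F$. Throughout, "almost surely" refers to the resulting joint law $P$ of parameters and data, so the prior is correct. Write $\pi_n$ for the posterior given $X_1,\dots,X_n$, and use $t$ for the location as a variable under a posterior. Consistency means that the posterior law of $t$ converges weakly to the point mass $\delta_\theta$.

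Diaconis and Freedman (1986) took $\theta$ to be standard normal and $F$ to be an independent draw from the Dirichlet prior $D(\alpha)$, with $\alpha$ Cauchy. They found a smooth symmetric error law at which the Bayes estimate oscillates between two false values. That law lies in a set of prior probability zero, as it must. Call a prior *identified* if $\theta$ is almost surely a measurable function of the sampling distribution $\delta_\theta*F$. Their Theorem 2 says that their prior is identified, and for an identified prior $\pi_n$ is almost surely consistent (Doob, 1949).

The object here is to show that this protection can be lost when the data are rounded, even though the rounding error tends to zero. The rounding is the one in Section 4 of Diaconis and Freedman (1986). A *$k$-cell* is an interval $[j/k,(j+1)/k)$, where $j$ is an integer and $k$ a positive integer. Let $\pi_{n,k}$ be the posterior given the $k$-cells of $X_1,\dots,X_n$, and let $\hat\theta_{n,k}$ be its mean for the location. These are elementary conditional probabilities, which allow exactly for the rounding. No choice of version is involved.

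**THEOREM 1.** *Let $c>0$, and let $\gamma>0$ be irrational, with $c\log(1+\gamma^2/4)<1/3$. There are finite measures $\alpha$, arbitrarily close in variation norm to $c$ times the standard Cauchy, with the following property. If $\theta$ is standard normal and $F$ is independently drawn from $D(\alpha)$, then the prior is identified, and almost surely:*

(a) *the median of the distinct numbers among $\lfloor nX_1\rfloor/n,\dots,\lfloor nX_n\rfloor/n$ converges to $\theta$;*

(b) *both $\theta+\gamma$ and $\theta-\gamma$ are limit points of $\hat\theta_{n,n}$, and*

$$\limsup_{n\to\infty}\pi_{n,n}\{|t-\theta-\gamma|<1/n\}=\limsup_{n\to\infty}\pi_{n,n}\{|t-\theta+\gamma|<1/n\}=1.$$

So the oscillation between two false values, and the unfavorable comparison with a median, now occur at almost every parameter drawn from the Bayesian's own prior. For $c=1$, any irrational $\gamma$ in $(0,1)$ will do. By taking $c$ small, $\gamma$ can be made as large as desired. The measure $\alpha$ is obtained by adding two small atoms and two integrable poles to the Cauchy. Some perturbation is needed: see the remark at the end of Section 2.

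At stage $n$ only the current rounding is used, and the grids are not nested. The next theorem says exactly how much nesting Doob's theorem requires. It also shows that Theorem 1 cannot be improved to inconsistency in probability. A *chain* is a set of positive integers in which each member divides all the larger ones.

**THEOREM 2.** *Let $k_1\le k_2\le\cdots$ be positive integers tending to infinity, and let $K$ be the set of their values.*

(a) *For every identified prior, $\pi_{n,k_n}$ is consistent in probability, and some sequence of estimates computed from the same rounded data converges to $\theta$ almost surely.*

(b) *If $K$ is a finite union of chains, then $\pi_{n,k_n}$ is almost surely consistent for every identified prior.*

(c) *Otherwise, there is an identified prior, with $\theta=\pm1$ and $F$ dependent on $\theta$, such that*

$$\limsup_{k\to\infty,\;k\in K}\ \min_{n:\,k_n=k}\ \pi_{n,k}\{t=-\theta\}=1\quad\text{almost surely.}$$

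Recording more and more decimal places is therefore safe. On the other hand, take $k_n=\lceil\log\log(n+2)\rceil$. Under the prior in (c), the sample sizes at which the posterior gives the wrong value probability above 0.99 almost surely have upper density one.

Diaconis and Freedman introduced the rounding in order to compute $\pi_n$, by holding $n$ fixed and letting $k\to\infty$. Their Proposition 4.1 says that if the discretized posteriors converge, the limit is the posterior. (They round the parameter too, uniformly, which does not affect weak limits.) They point out that for some discretizations convergence is automatic, by Pfanzagl (1979). For their own grids it is not, even with two observations and a Dirichlet prior. The right condition is now lacunarity rather than divisibility.

**THEOREM 3.** *Fix $n\ge2$, an infinite set $K$ of positive integers, and a positive, uniformly continuous probability density $f$. Consider priors under which $\theta$ has density $f$ and is independent of $F$. The following are equivalent.*

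(i) *For every prior on $F$, almost surely $\pi_{n,k}\to\pi_n$ weakly as $k\to\infty$ in $K$.*

(ii) *The same holds for every Dirichlet prior on $F$.*

(iii) $\sup_{N>0}\#(K\cap[N,2N])<\infty$.

*If* (iii) *fails, there are $\gamma>0$ and measures $\alpha$ arbitrarily close to the Cauchy such that, for $F\sim D(\alpha)$, with positive probability the law of $t$ under $\pi_{n,k}$ has both $\delta_{\theta+\gamma}$ and $\delta_{\theta-\gamma}$ as limit points along $K$.*

Other examples of inconsistency with Dirichlet-type priors, such as Doss (1985) and Linero (2026), also concern sampling distributions in a prior null set. Owhadi, Scovel and Sullivan (2015) show that, with data of fine but finite precision, small changes in a prior can move the posterior drastically. Their bounds are worst cases over priors for given data and precision. Here one prior is fixed in advance and generates the data.

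It has long been known that conditional expectations can diverge when the $\sigma$-fields are not linearly ordered (Dieudonné, 1950). Averages with respect to a general measure can also misbehave when covering theorems fail (Preiss, 1983; Sjögren, 1983). The device in Section 3, many sets sharing one small piece, comes from that literature. The role of chains has a precedent in the work of Jessen (1934) and Rudin (1964) on Riemann sums. The example and the two characterizations above appear to be new.

Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, respectively.

## 2. The Dirichlet construction

The argument starts from the likelihood of the rounded data.

**LEMMA 2.1.** *Let $\theta$ have density $f$, and let $F\sim D(\alpha)$ be independent of $\theta$. Under $\pi_{n,k}$, the location has density proportional to*

$$f(t)\,W(t)\prod_I\alpha(I-t),\qquad\text{where}\quad 1\le W(t)\le (en)^{\sum_I\alpha(I-t)}.$$

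*The product and the sum are over the distinct occupied $k$-cells.*

**PROOF.** Let $n_I$ be the number of observations in $I$, and put $a_I=\alpha(I-t)$. By the formula for Dirichlet moments, the chance of the observed sequence of cells, given $\theta=t$, is

$$\frac{\prod_I a_I(a_I+1)\cdots(a_I+n_I-1)}{\|\alpha\|(\|\alpha\|+1)\cdots(\|\alpha\|+n-1)}.$$

Take $W(t)=\prod_I\prod_{1\le j<n_I}(1+a_I/j)$, and use $\sum_{j<n}1/j\le1+\log n$. □

Let $g$ be the standard Cauchy density. Let $\beta$ be a probability on $(0,\gamma/4]$, and let $\beta_\pm$ be its translates by $\pm3\gamma/2$. For $\kappa>0$, put

$$\alpha=c\,\big\{g(x)\,dx+\kappa(\beta_-+\delta_{-\gamma/2}+\delta_{\gamma/2}+\beta_+)\big\}. \tag{2.1}$$

The distance from $\alpha$ to $c$ times the Cauchy is $4c\kappa$. Below, $C$ denotes a positive constant that may depend on $\alpha$, but not on $n$ or $k$.

The idea is as follows. A large sample contains both points $\theta\pm\gamma/2$. For certain $n$, this pair lies so close to a corner of its square cell that it can be translated by at most about $n^{-4/3}$ without leaving the square. The true explanation of the pair, by two atoms, then gets little posterior weight. A false explanation, by one atom and one pole, gets more. The rest of the sample has only about $c\log n$ distinct values. These favor the truth by a power of $n$ that is too small to make up the difference.

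Write $\langle x\rangle$ for the fractional part of $x$. Closeness to a corner is measured by

$$\Delta_k=\langle k(\theta-\gamma/2)\rangle-\langle k(\theta+\gamma/2)\rangle\in(-1,1).$$

Let $I_\pm$ be the $k$-cell containing $\theta\pm\gamma/2$, and put

$$\Lambda(s)=\alpha(I_--\theta-s)\,\alpha(I_+-\theta-s).$$

**LEMMA 2.2.** *Let $k\ge3/\gamma$. Suppose $\Delta_k=\sigma(1-\xi)$, where $\sigma=\pm1$ and $0<\xi\le\frac12$. Let $S=\{s:|s+\sigma\gamma|<1/k\}$. Then*

$$\int_{S^c}\Lambda(s)\,ds\le\frac Ck\Big(\xi+\frac1k\Big),\qquad \int_S\Lambda(s)\,ds\ge(c\kappa)^2\int_{(0,1/(2k)]}u\,\beta(du).$$

**PROOF.** The left endpoints of $I_+$ and $I_-$ differ by $\gamma+\Delta_k/k$. So, for fixed $x$ and $y$, the set of $s$ with $\theta+s+x\in I_-$ and $\theta+s+y\in I_+$ has length $w(y-x)/k$, where

$$w(d)=\big(1-|k(d-\gamma)-\Delta_k|\big)_+.$$

By Fubini's theorem, $\int\Lambda=k^{-1}\iint w(y-x)\,\alpha(dx)\,\alpha(dy)$. Expand both factors according to (2.1). Since $g$ is bounded and $\int w=1/k$, the terms with a Cauchy factor contribute at most $C/k^2$.

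Next, $w(d)=0$ unless $|d-\gamma|<2/k<3\gamma/4$. So only three other terms survive. With $u$ distributed according to $\beta$, they are:

- $\delta_{-\gamma/2}\times\delta_{\gamma/2}$, for which $y-x=\gamma$;
- $\delta_{\gamma/2}\times\beta_+$, for which $y-x=\gamma+u$, and only $|s+\gamma|<1/k$ contributes;
- $\beta_-\times\delta_{-\gamma/2}$, for which $y-x=\gamma-u$, and only $|s-\gamma|<1/k$ contributes.

The term with $y-x=\gamma+\sigma u$ is carried by $S$, and $w(\gamma+\sigma u)=\xi+ku\ge ku$ for $0<u\le1/(2k)$. This gives the lower bound. For the other two terms, use $w(\gamma-\sigma u)=(\xi-ku)_+\le\xi$, valid for all $u\ge0$. □

**LEMMA 2.3.** *Let $\gamma$ be irrational, $0<b<\frac13$, and $\sigma=\pm1$. For Lebesgue almost every $\theta$, there are infinitely many $n$ with $\sigma\Delta_n\ge1-n^{-b}$.*

**PROOF.** Choose $v\in(\frac12,1)$ with $b(1+v)<1-v$, and put $x=\theta-\gamma/2$. Every second continued fraction convergent $p/q$ of $\gamma$ satisfies $q\gamma-p=\sigma\eta$ with $0<\eta<1/q$. Take such a convergent with $q$ large, and put $J=\lceil\eta^{-v}\rceil$. Let $U=(1-J\eta,1)$ if $\sigma=1$, and $U=(0,J\eta)$ if $\sigma=-1$.

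Suppose that

$$\langle jqx\rangle\in U\quad\text{for some integer } j\in(J,2J]. \tag{2.2}$$

Put $n=jq$. Then $n\gamma\equiv\sigma j\eta$ modulo 1, so $\sigma\Delta_n=1-j\eta$. Also $j\eta\le4\eta^{1-v}$ and $n\le4\eta^{-1-v}$. Hence $j\eta\le n^{-b}$ once $q$ is large.

Now let $x$ be uniform on a unit interval, so that $y=qx$ is uniform modulo 1. By Dirichlet's approximation theorem, there are coprime integers $p',r$ with $1\le r\le J$ and $|ry-p'|\le1/J$. For $1\le i\le r$, the point $(J+i)y$ is within $1/r$ of $Jy+ip'/r$. The latter points are equally spaced on the circle, so the former meet every open arc longer than $3/r$.

Thus (2.2) can fail only if $ry$ is within $1/J$ of an integer for some positive integer $r\le3/(J\eta)$. This has probability at most $6/(J^2\eta)\le6q^{1-2v}$. The denominators $q$ grow at least geometrically, so the Borel–Cantelli lemma finishes the proof. □

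**PROOF OF THEOREM 1.** Choose $\tau>0$ and $b$ with

$$c\log(1+\gamma^2/4)+\tau<b<\tfrac13.$$

In (2.1), take $\beta(0,u]=(4u/\gamma)^\tau$ for $0<u\le\gamma/4$. Let $\alpha_0$ be the nonatomic part of $\alpha$. It has mass $c_0=c(1+2\kappa)$ and density $c_0g_\kappa$, say. It gives mass at most $C\ell^\tau$ to any interval of length $\ell\le1$. Put

$$D_\sigma=\int g_\kappa(x)\log\frac{c_0g_\kappa(x)}{c\,g(x+\sigma\gamma)}\,dx.$$

The density of $\beta$ has compact support and lies in $L^p$ for some $p>1$. So dominated convergence applies as $\kappa\to0$, and

$$D_\sigma\to\int g(x)\log\frac{g(x)}{g(x+\sigma\gamma)}\,dx=\log(1+\gamma^2/4).$$

The last equality comes from the Poisson integral $\int\log(1+(x+a)^2)\,g(x)\,dx=\log(4+a^2)$. Fix any $\kappa>0$ so small that

$$\tau+c_0D_\sigma+3c\kappa+2c_0\kappa<b\qquad\text{for }\sigma=\pm1. \tag{2.3}$$

By Blackwell and MacQueen (1973), the errors can be generated as follows. With probability $\|\alpha\|/(\|\alpha\|+i-1)$, the error $\varepsilon_i$ is a fresh draw from $\alpha/\|\alpha\|$; otherwise it copies a uniformly chosen predecessor. Let $V_1,V_2,\dots$ be the successive fresh draws that come from $\alpha_0$, and let $m=m_n$ be their number up to time $n$. The $V_i$ are independent with density $g_\kappa$, and are independent of $\theta$ and $(m_n)$. As in Korwar and Hollander (1973), $m_n$ is a sum of independent indicators, here with means $c_0/(\|\alpha\|+i-1)$. Therefore

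$$m_n/\log n\to c_0\quad\text{almost surely.} \tag{2.4}$$

Both atoms $\pm\gamma/2$ are eventually drawn. The chance that two of $-\gamma/2,\gamma/2,V_1,\dots,V_j$ lie within $e^{-\sqrt j}$ of each other is at most $Cj^2e^{-\tau\sqrt j}$, which is summable. By (2.4), almost surely for all large $n$,

$$\text{the observed values are }\theta\pm\gamma/2,\ \theta+V_1,\dots,\theta+V_m,\text{ and they lie in distinct }n\text{-cells.} \tag{2.5}$$

The density $g_\kappa$ is positive. Its median is 0, because $\beta_-$ lives on the negative half-line and $\beta_+$ on the positive one. So (2.5) implies (a). In particular, $\theta$ is almost surely a function of $X_1,X_2,\dots$. Given $\delta_\theta*F$, that sequence is independent of $\theta$. Hence the prior is identified.

For (b), fix $\sigma$, and condition on a value of $\theta$ for which the conclusion of Lemma 2.3 holds. Let $n\to\infty$ through the integers supplied by that lemma, which are now nonrandom, and take $k=n$. Let $J_i$ be the $n$-cell containing $\theta+V_i$, and put

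$$R(s)=\prod_{i=1}^m\frac{\alpha(J_i-\theta-s)}{\alpha_0(J_i-\theta)}.$$

By Lemma 2.1 and (2.5), the posterior density of $s=t-\theta$ is eventually proportional to

$$h_n(s)=f(\theta+s)\,W(\theta+s)\,\Lambda(s)\,R(s),$$

where $f$ is the normal density. For every $t$, we have $\sum_I\alpha(I-t)\le2c\kappa+C(m+2)n^{-\tau}$. So eventually $1\le W\le n^{3c\kappa}$ everywhere.

*The mass outside $S$.* The cell $J_i$ equals a given cell $J$ with probability $\alpha_0(J-\theta)/c_0>0$. Therefore, for every $s$,

$$E\{R(s)\mid m\}=(\|\alpha\|/c_0)^m\le e^{2\kappa m}.$$

The function $\Lambda$ is nonrandom, and $\int_{S^c}\Lambda\le Cn^{-1-b}$ by Lemma 2.2. By Markov's inequality, with probability tending to 1,

$$\int_{S^c}\Lambda R\le n^{-1-b}e^{2\kappa m}\log n.$$

Since $(1+|s|)f(\theta+s)$ is bounded, (2.4) now gives, with probability tending to 1,

$$\int_{S^c}(1+|s|)\,h_n(s)\,ds\le n^{-1-b+3c\kappa+2c_0\kappa+o(1)}. \tag{2.6}$$

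*The mass in $S$.* If $s\in S$, every point of $J_i-\theta-s$ is within $2/n$ of $V_i+\sigma\gamma$. Since $|(\log g)'|\le1$,

$$\alpha(J_i-\theta-s)\ge c\,n^{-1}e^{-2/n}g(V_i+\sigma\gamma).$$

The variables $Q_i=n\alpha_0(J_i-\theta)/(c_0g_\kappa(V_i))$ have mean 1, and are independent of each other and of $m$. So $\prod_{i\le m}Q_i\le\log n$ with probability tending to 1. On that event, by the strong law and (2.4),

$$\inf_{s\in S}R(s)\ge\frac{e^{-2m/n}}{\log n}\prod_{i=1}^m\frac{c\,g(V_i+\sigma\gamma)}{c_0g_\kappa(V_i)}=n^{-c_0D_\sigma+o(1)}.$$

Lemma 2.2 gives $\int_S\Lambda\ge C^{-1}n^{-1-\tau}$, and $f$ is bounded below near $\theta-\sigma\gamma$. Hence, with probability tending to 1,

$$\int_Sh_n(s)\,ds\ge n^{-1-\tau-c_0D_\sigma+o(1)}. \tag{2.7}$$

By (2.3), the left side of (2.6) divided by the left side of (2.7) tends to 0 in probability, given $\theta$. It therefore tends to 0 almost surely along a subsequence. Along that subsequence, the posterior mass of $\{|t-\theta+\sigma\gamma|<1/n\}$ tends to 1, and the posterior mean of $|t-\theta+\sigma\gamma|$ tends to 0. This holds for both signs and almost every $\theta$, proving (b). □

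**REMARK.** If $\kappa=0$, then $\pi_{n,n}$ is almost surely consistent. Indeed, (2.4) and (2.5) hold with the two atoms deleted. By Lemma 2.1, the posterior density is then proportional to $f(t)\prod_{i\le m}g(\theta+V_i-t)$, up to a factor tending uniformly to 1. This is the posterior for a Cauchy location sample of size $m_n\to\infty$, and Doob's theorem applies to it.

## 3. The antichain construction

The positive assertions of Theorem 2 come first.

**PROOF OF THEOREM 2(a).** The sampling distribution is the limit of the empirical distributions. So, under an identified prior, $\theta$ is almost surely a measurable function of $X_1,X_2,\dots$. Hence there are continuous functions $T_j$, each of finitely many observations, with $P\{|T_j-\theta|>1/j\}<2^{-j}$.

For large $n$, let $T_{jn}$ be $T_j$ evaluated at the rounded values $\lfloor k_nX_i\rfloor/k_n$. Then $T_{jn}\to T_j$ everywhere as $n\to\infty$. Choose $n_1<n_2<\cdots$ so that $T_j$ involves only the first $n_j$ observations and

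$$P\Big\{\sup_{n\ge n_j}|T_{jn}-T_j|>1/j\Big\}<2^{-j}.$$

Put $\tilde\theta_n=T_{jn}$ for $n_j\le n<n_{j+1}$. By the Borel–Cantelli lemma, $\tilde\theta_n\to\theta$ almost surely. Since $\tilde\theta_n$ is a function of the rounded data,

$$E\,\pi_{n,k_n}\{|t-\tilde\theta_n|>\eta\}=P\{|\theta-\tilde\theta_n|>\eta\}\to0$$

for each $\eta>0$. Consistency in probability follows. □

**PROOF OF THEOREM 2(b).** Restrict $n$ so that $k_n$ belongs to one infinite chain. The $\sigma$-fields generated by the rounded data then increase. For bounded continuous $\psi$, the martingale $\int\psi(t)\,d\pi_{n,k_n}$ converges almost surely, and by (a) its limit is $\psi(\theta)$. Countably many $\psi$ suffice, and there are finitely many chains. □

An *antichain* is a set of positive integers none of which divides another. By Dilworth (1950), a partially ordered set, finite or infinite, whose antichains have at most $m$ members is a union of $m$ chains. Suppose now that $K$ is not a finite union of chains. Then it contains arbitrarily large finite antichains, and still does after finitely many members are removed.

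A *label of level $b$*, for $b=1,2,\dots$, is a triple $(b,i,l)$ with $1\le i,l\le4^b$ and $i\ne l$. Give the labels distinct integers $H(b,i,l)$, and positive probabilities summing to 1. Each observation will receive an independent label from this distribution. Choose $N_b$ so that, with probability at least $1-2^{-b}$, all labels of level at most $b$ appear among the first $N_b$.

For $b=1,2,\dots$ in turn, choose an antichain $\{q_{bi}:1\le i\le4^b\}\subset K$ and a number $h_b$ such that

$$q_{bi}>k_{N_b},\qquad q_{bi}>1/h_a\ \text{ for all }a<b,\qquad 0<h_b<1\Big/\prod_iq_{bi}. \tag{3.1}$$

**LEMMA 3.1.** *For $i\ne l$, the points $1/q_{bi}$ and $1/q_{bi}-h_b$ lie in $(0,1)$. They are in different $q_{bi}$-cells, but in the same $q_{bl}$-cell.*

**PROOF.** We have $q_{bi}\ge2$, and $1/q_{bi}$ is the left endpoint of a $q_{bi}$-cell. Since $q_{bi}$ does not divide $q_{bl}$, this point is at distance at least $1/(q_{bi}q_{bl})>h_b$ from every multiple of $1/q_{bl}$. □

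Let $Z_1,Z_2,\dots$ be independent of each other and of the labels, with

$$P\{Z_b=0\}=2^{-b},\qquad P\{Z_b=l\}=(1-2^{-b})4^{-b}\quad\text{for }1\le l\le4^b.$$

An observation with label $(b,i,l)$ takes the value

$$H(b,i,l)+1/q_{bi}-h_b\,1\{Z_b=l\}.$$

Given $Z=(Z_b)$, the observations are independent with a common law $\lambda_Z$, and this law determines $Z$. Almost surely only finitely many $Z_b$ vanish. Put

$$\theta=(-1)^{\#\{b:\,Z_b=0\}},\qquad F=\delta_{-\theta}*\lambda_Z.$$

This defines an identified prior.

**PROOF OF THEOREM 2(c).** Every rounding reveals the integer parts of the observations, and hence their labels. So under $\pi_{n,k}$ the $Z_a$ are independent. Each has its prior law, conditioned on the values compatible with the rounded observations of level $a$. In particular, the posterior probability $p_a(n,k)$ that $Z_a=0$ is a function of the labels and the true $Z_a$ alone.

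For fixed $b$ and $k$, the sum $\sum_{a>b}p_a(n,k)$ is a nonnegative martingale in $n$, with mean $2^{-b}$. It is independent of $Z_b$. Condition on $Z_b$ and use the maximal inequality:

$$P\Big\{Z_b\ne0\ \text{ and }\ \sup_n\sum_{a>b}p_a(n,q_{bZ_b})>2^{-b/2}\Big\}\le2^{-b/2}. \tag{3.2}$$

By the Borel–Cantelli lemma, the following hold almost surely for all large $b$: $Z_a\ne0$ for every $a\ge b$; the event in (3.2) does not occur; and all labels of level at most $b$ appear by time $N_b$.

Fix such a $b$. Put $i=Z_b$ and $k=q_{bi}$, and take any $n$ with $k_n=k$. By (3.1), $n>N_b$. There are three kinds of level to consider.

- *Levels $a<b$.* Since $h_a>1/k$, the two possible positions for each label lie in different cells. So the rounded data determine $Z_a$.
- *Level $b$.* By Lemma 3.1, the label $(b,i,l)$ rules out the value $l$, for each $l\notin\{0,i\}$. The values 0 and $i$ give different observations only at the labels $(b,i',i)$, and there the two positions lie in the same $k$-cell. So exactly 0 and $i$ are compatible with the data. The posterior odds in favor of 0 are at least $2^b$.
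- *Levels $a>b$.* The posterior probability that any of these $Z_a$ vanishes is at most $2^{-b/2}$.

Thus, with posterior probability at least $1-2^{-b}-2^{-b/2}$, the number of zeros is the true number plus one, and then $t=-\theta$. Let $b\to\infty$. □

## 4. A convergence theorem for discretized posteriors

Fix $n\ge2$. Write a point of $\mathbb R^n$ as $(x+d_1,\dots,x+d_n)$, where $d_1=0$ and $d=(d_2,\dots,d_n)\in\mathbb R^{n-1}$. Let $\nu$ be a probability on $\mathbb R^{n-1}$, and let $\mu$ be the measure $dx\,\nu(dd)$ in these coordinates. For a bounded Borel function $u$, let $M_ku(x,d)$ be its $\mu$-average over the product of $k$-cells containing the point $(x,d)$. This is defined $\mu$-almost everywhere.

The next proof uses the Besicovitch density theorem (Federer, 1969, Sections 2.8–2.9), in the following form. If $\nu$ is a finite Borel measure on a finite-dimensional normed space, and $A$ is a Borel set, then

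$$\nu(A\cap B(d,r))/\nu(B(d,r))\to0\quad\text{as }r\to0,\ \text{ for }\nu\text{-almost all }d\notin A. \tag{4.1}$$

Here $B(d,r)$ is the closed ball. The summation over scales in the proof is modelled on the Marcinkiewicz integral; see Stein (1970, Chapter I).

**LEMMA 4.1.** *Suppose $L=\sup_N\#(K\cap[N,2N])<\infty$. If $u$ is a bounded Borel function of $d$ alone, then $M_ku\to u$ almost everywhere for $\mu$, as $k\to\infty$ in $K$.*

**PROOF.** Give $\mathbb R^{n-1}$ the norm $\|d\|=\max_{1\le i\le n}d_i-\min_{1\le i\le n}d_i$. Consider the product of the cells $[j_i/k,(j_i+1)/k)$. For fixed $d$, its section in $x$ has length $w(d)/k$, where

$$w(d)=(1-k\|d-z\|)_+,\qquad z_i=(j_i-j_1)/k.$$

Call $w$ a *$k$-tent*. It is Lipschitz with constant $k$. Write $\nu(w)=\int w\,d\nu$. On the product in question, $M_ku=\nu(uw)/\nu(w)$.

By periodicity it is enough to work in the strip $0\le x<1$. In this strip each tent belongs to $k$ products, whose total $\mu$-measure is $\nu(w)$. At most $n$ of the $k$-tents are positive at a given $d$: as $x$ runs through $[0,1/k)$, the index $j_1$ is constant and each other index changes at most once.

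By uniform approximation, it suffices to treat $u=1_A$. By taking complements, it suffices to show that $M_k1_A\to0$ almost everywhere on $\{d\notin A\}$. By (4.1), Egorov's theorem and inner regularity, $d$ may be confined to a compact set $G$, disjoint from $A$, for which

$$\nu(A\cap B(d,r))\le\tau_k\,\nu(B(d,r))\quad\text{for }d\in G,\ 0<r<1/k,\qquad\text{with }\tau_k\to0. \tag{4.2}$$

Let $\rho(a)$ be the distance from $a$ to $G$. For a $k$-tent $w$, put

$$r(w)=\int_{A\cap\{w>0\}}8k\rho\,1\{k\rho<2\}\,d\nu.$$

The main step is to show that, if $w$ is positive somewhere on $G$, then

$$\nu(w1_A)\le32\cdot5^{n-1}\tau_k\,\nu(w)+r(w). \tag{4.3}$$

Such a $w$ has $k\rho<2$ wherever $w>0$. So the part of $A$ where $w<8k\rho$ contributes at most $r(w)$. Split the rest of $A\cap\{w>0\}$ into the sets

$$A_s=\{a\in A:\ s<w(a)\le2s,\ \ 8k\rho(a)\le w(a)\},\qquad s=\tfrac12,\tfrac14,\dots.$$

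Each point of $A_s$ is within $s/(4k)$ of a point of $G$. Among these points of $G$, choose a maximal family with mutual distances exceeding $s/(4k)$. The balls of radius $s/(2k)$ about the chosen points cover $A_s$. By comparison of volumes, no point lies in more than $5^{n-1}$ of them. By the Lipschitz property, $s/4<w\le4s$ on all of them. So (4.2) gives

$$\int_{A_s}w\,d\nu\le2s\cdot5^{n-1}\tau_k\,\nu\{s/4<w\le4s\}\le8\cdot5^{n-1}\tau_k\int_{\{s/4<w\le4s\}}w\,d\nu.$$

A point lies in at most four of the sets $\{s/4<w\le4s\}$. Summing over $s$ proves (4.3).

Next, for any $\rho>0$,

$$\sum_{k\in K}k\rho\,1\{k\rho<2\}\le L\,(2+1+\tfrac12+\cdots)=4L.$$

Hence the sum of $r(w)$, over all $k\in K$ and all $k$-tents, is at most $32nL$. Let $w_k$ be the tent of the product containing $(x,d)$. Then

$$\int_{\{0\le x<1\}}\ \sum_{k\in K}\frac{r(w_k)}{\nu(w_k)}\,d\mu\le32nL.$$

So $r(w_k)/\nu(w_k)\to0$ almost everywhere. Since $w_k(d)>0$, inequality (4.3) applies to $w_k$ whenever $d\in G$. Divide it by $\nu(w_k)$ to finish the proof. □

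When the lacunarity condition fails, corners can again be found.

**LEMMA 4.2.** *Suppose $\sup_N\#(K\cap[N,2N])=\infty$. There are numbers $N_l\ge4^l$ with the following property. For Lebesgue almost every $(\theta,\gamma)$, for each $\sigma=\pm1$ and all large $l$, some $k\in K\cap[N_l,2N_l]$ has $\sigma\Delta_k>1-4^{-l}$.*

**PROOF.** The set $U_l=\{y\in(0,1)^2:y_1-y_2>1-4^{-l}\}$ is a nonempty open subset of the torus. So there is a real trigonometric polynomial $\phi_l\le1_{U_l}$ with positive integral $a_l$.

Let $K'$ be a finite set of positive integers. For each nonzero $r\in\mathbb Z^2$, the functions $\exp(2\pi ik\,r\cdot y)$, $k\in K'$, are orthonormal. Therefore

$$\Big\|\frac1{\#K'}\sum_{k\in K'}\phi_l(ky)-a_l\Big\|_2\le\frac{C_l}{\sqrt{\#K'}},$$

where $C_l$ is the sum of the absolute values of the Fourier coefficients of $\phi_l$. If no $ky$ falls in $U_l$, the average on the left is at most 0. By Chebyshev's inequality, the set of such $y$ has measure at most $C_l^2/(a_l^2\,\#K')$.

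Choose $N_l\ge4^l$ so that this bound is below $2^{-l}$ for $K'=K\cap[N_l,2N_l]$. Apply the Borel–Cantelli lemma, and put $y=(\theta-\gamma/2,\theta+\gamma/2)$ modulo 1. This settles $\sigma=1$. For $\sigma=-1$, interchange the coordinates. □

**PROOF OF THEOREM 3.** Plainly (i) implies (ii).

Suppose (iii) holds. Let $D=(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_n-\varepsilon_1)$, and let $\nu$ be its law. The sample has coordinates $(X_1,D)$. Let $\psi$ be a bounded Lipschitz function of $(\theta,F)$, using the Lévy metric for $F$. With a regular conditional law of $(\varepsilon_1,F)$ given $D$, put

$$p(x,d)=E\{f(x-\varepsilon_1)\mid D=d\},\qquad q(x,d)=E\{\psi(x-\varepsilon_1,F)\,f(x-\varepsilon_1)\mid D=d\}.$$

Since $\theta$ is independent of $F$ and the errors, the sample has density $p>0$ with respect to $\mu$, and

$$\int\psi\,d\pi_n=\frac qp(X_1,D),\qquad\int\psi\,d\pi_{n,k}=\frac{M_kq}{M_kp}(X_1,D).$$

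A uniformly continuous density is bounded. So $p$ and $q$ are bounded, and they have a modulus of continuity $\omega$ in $x$ that does not depend on $d$. For rational $x_0$ and $u=q(x_0,\cdot)$,

$$|M_kq(x,d)-M_ku(x,d)|\le\omega(|x-x_0|+1/k).$$

Apply Lemma 4.1 for every rational $x_0$, and let $x_0\to x$. This shows that $M_kq\to q$ almost everywhere along $K$. Likewise $M_kp\to p$. Countably many $\psi$ determine weak convergence, so (i) holds.

Finally, suppose (iii) fails. By Fubini's theorem, there is $\gamma\in(1,2)$ for which the conclusion of Lemma 4.2 holds at almost every $\theta$. Define $\alpha$ by (2.1), with $c=1$, any $\kappa>0$, and

$$\beta=\sum_{l\ge1}2^{-l}\,\delta_{1/(4N_l)}.$$

The event $\{\varepsilon_1=-\gamma/2,\ \varepsilon_2=\cdots=\varepsilon_n=\gamma/2\}$ has positive probability and is independent of $\theta$. On this event, for large $k$, Lemma 2.1 shows that the posterior density of $s=t-\theta$ is proportional to

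$$f(\theta+s)\,W(\theta+s)\,\Lambda(s),\qquad 1\le W\le(en)^{\|\alpha\|}.$$

Fix $\sigma$, and for large $l$ take $k\in[N_l,2N_l]$ from Lemma 4.2. Then $1/(4k)\le1/(4N_l)\le1/(2k)$ and $1/k\le4^{-l}$. So Lemma 2.2 gives

$$\int_{S^c}\Lambda\le\frac{C\,4^{-l}}k,\qquad\int_S\Lambda\ge\frac{\kappa^2\,2^{-l}}{4k}.$$

The density $f$ is bounded above, and is bounded below near $\theta-\sigma\gamma$. Hence the posterior mass within $1/k$ of $\theta-\sigma\gamma$ tends to 1 as $l\to\infty$. This holds for both signs, which proves the last assertion of the theorem and shows that (ii) fails. □
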